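# Optimal Separations Between Data-oblivious and Data-aware Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. showed that a poisoning adversary who sees the training set can change the features selected by the Lasso, while an adversary who has the same budget but knows only the distribution cannot. We determine how many extra poison points it can take to make up for not seeing the data. For the Lasso with $n$ Gaussian examples, $d$ features and bounded coefficients, the largest possible ratio between the oblivious and the aware budget is $\Theta(\min\{\log d,\ n/\log d\})$. In particular, one aware point can be stronger than any prescribed number of oblivious points. We then prove a separation that no choice of algorithm can remove. In low-noise Gaussian regression with $d=O(n^2)$, a single aware point defeats *every* feature selector with probability close to one, although some selector withstands $n-1$ oblivious points. Both budgets are best possible. In both settings we also find exact thresholds for adversaries who see part of the data.

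## 1 Introduction

Training sets are often assembled from sources that the learner does not control. A poisoning adversary exploits this by contributing a few examples designed to corrupt the learned model. A security guarantee against such an adversary must say how many examples it may add and what it knows when it chooses them.

**Data-oblivious and data-aware poisoning.** Deng, Garg, Jha, Mahloujifar, Mahmoody and Thakurta [1] proved that this knowledge matters. Their main theorem gives, for each budget $k$, a Gaussian regression problem on which the Lasso's support can be changed with $k$ points by an adversary who sees the sample, but not by one who knows only its distribution.

**How large is the gap?** That theorem compares equal budgets, so it leaves open whether a few more oblivious points would suffice. It also concerns one algorithm, so a better algorithm might close the gap. We ask:

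> *How many poison points is knowledge of the training set worth, against the Lasso and against the best possible feature selector?*

**Implications of our results.**

- **Budgets do not transfer between the threat models.** Security against an arbitrarily large oblivious budget need not give security against one aware point.
- **Secrecy has limited value for the Lasso.** With isotropic Gaussian features and bounded coefficients, it is worth at most a logarithmic factor.
- **Secrecy can be the only defense.** On some problems a secret sample tolerates nearly one-half contamination, while a public sample tolerates none under any algorithm.

### 1.1 Our Contributions

**The optimal separation for the Lasso.** In the security game of [1], we separate aware budget $k$ from oblivious budget $\Omega(k\min\{\log d,n/\log d\})$ (Theorem 3.1). A matching upper bound holds for all sparsities, noise levels and penalties when the coefficients are bounded (Theorem 3.2).

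**The optimal separation for all selectors.** We separate aware budget $1$ from oblivious budget $n-1$, with one attack that works against every selector (Theorem 4.1).

**Partial knowledge.** Adversaries who see some of the rows were studied experimentally in [1]. Against the Lasso with the usual tuning, we show that the critical budget decreases linearly in the square root of the fraction seen (Theorem 3.3). Against the best selector at low noise, it is exactly $n-\min\{m,s\}$, where $m$ rows are seen and $s$ is the sparsity (Theorem 4.2).

### 1.2 Related Work

The closest work is [1]. We use its game, and its observation that an aware adversary can locate an unstable feature which an oblivious one must guess. Our Lasso proofs also use Wainwright's primal–dual witness method [2]. Thakurta and Smith [3] give sufficient conditions for the Lasso's support to survive aware poisoning. Other attacks on the Lasso appear in [4, 5].

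Blanc et al. [6] and Blanc and Valiant [7] show that subsampling neutralizes aware (adaptive) adversaries when the sample may grow by a polynomial in its size and in the logarithm of the domain size. Canonne et al. [8] prove a polynomial gap in sample complexity for Gaussian mean testing. Lechner, Bie and Kamath [9] construct a class of distributions on an infinite domain that is learnable under oblivious insertions but not adaptive ones. For binary hypothesis testing, the two sample complexities are comparable after a small change of contamination rate [10]. These works compare sample sizes at a given contamination rate, whereas we fix the sample size and compare budgets. We know of no earlier separation of $1$ from $n-1$ for regression, and of no earlier tight bound on the ratio for the Lasso.

Section 4 draws on several known ideas. Baron et al. [11] show that $s+1$ noiseless Gaussian measurements identify a fixed $s$-sparse vector. Our selector is a consensus search in the spirit of RANSAC [12]. Passing a second model through some clean points is the classical argument for breakdown bounds [13], and completing a subsample from another distribution is used in [9]. Our second-moment calculation is of the kind used for sparse regression by Reeves, Xu and Zadik [14]. The additional step here is to make one poison point support many competing models at once.

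## 2 Defining Threat Models: From Data-oblivious to Data-aware Poisoning

**Feature selection.** Let $\mathcal D_\theta$ be the law of $(x,y)$, where $x\sim\mathcal N(0,\sigma^2I_d)$ and $y=\langle x,\theta\rangle+w$ with independent $w\sim\mathcal N(0,\tau^2)$. The clean data are $n$ independent rows from $\mathcal D_{\theta^*}$, written $Y=X\theta^*+W$. Put $S=\operatorname{Supp}(\theta^*)$ and $s=|S|$. We always assume $\sigma,\tau>0$ and $1\le s<d$. A *selector* is a possibly randomized map from unordered collections of rows to subsets of $[d]$.

**Notation.** We write $X_j$ for a column, $x_i$ for a row, $X_S$ for the columns in $S$, and $X_{J,T}$ for the submatrix with rows $J$ and columns $T$. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and logarithms are natural. Unless stated otherwise, $c,C>0$ are universal constants that may change between occurrences.

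**Definition 2.1 (Poisoning with $m$ visible rows).** The adversary knows $\mathcal D_{\theta^*}$, the selector, and its budget $k$.

1. The challenger samples $n$ clean rows and reveals the first $m$.
2. The adversary returns at most $k$ rows $[X'\,|\,Y']$, each of $\ell_1$ norm at most $1$.
3. The selector is run on the clean rows, and again on the clean and poison rows together. The adversary wins if the outputs differ.

We call this adversary *$m$-aware*. The cases $m=0$ and $m=n$ are the *data-oblivious* and *data-aware* games of [1].

**Why require an irrelevant feature?** Without one, there is a degenerate separation. For $d=s=1$, the Lasso outputs zero exactly when $|X^\top Y+X'^\top Y'|\le\lambda$. If the data are small and $\lambda$ is much smaller, an aware adversary can cancel $X^\top Y$, while an oblivious one must guess a continuous random variable. The assumption $s<d$ ensures that there is something to select.

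## 3 Separating the Budgets for Feature Selection with the Lasso

**The Lasso estimator.** For $\lambda>0$, the Lasso selects the support of a minimizer of
$$\tfrac12\|Y-X\theta\|^2+\lambda\|\theta\|_1 .$$
We minimize over $\mathbb R^d$, in agreement with the optimality conditions used in [1]. Ties may be broken arbitrarily.

Call an instance $(n,d,\sigma,\tau,\theta^*,\lambda)$ **$(k,K,\varepsilon)$-separating** if:

- the clean Lasso has the sign pattern of $\theta^*$ with probability at least $1-\varepsilon$;
- every data-oblivious adversary with budget $K$ wins with probability at most $\varepsilon$;
- some data-aware adversary with budget $k$ wins with probability at least $1-\varepsilon$.

The main theorem of [1] is the case $K=k$, with $\tau=1/2$ and with support recovery in place of sign recovery. Define
$$R=R(n,d)=\min\{\log d,\ n/\log d\}.$$

**Theorem 3.1 (Separation).** *For every $\varepsilon\in(0,1)$ there is $A\ge1$ such that the following holds. Suppose $R\ge A$, and let $k\in\mathbb N$, $B\ge1$ and $\tau>0$ satisfy $kB^2R\ge A\tau^2\log d$. Then there are $\sigma,\lambda>0$ for which the instance with $\theta^*=Be_1$ is $(k,\lfloor kR/A\rfloor,\varepsilon)$-separating. The aware attack runs in polynomial time.*

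Given any $K\ge k$, take $d=\lceil e^{AK/k}\rceil$, $n=\lceil\log^2d\rceil$, $\tau=1/2$ and $B=\sqrt A$. This gives the theorem of [1] with the oblivious budget raised from $k$ to $K$. For any $n,d$ with $R\ge A$, one may also take $B=1$ and small $\tau$.

**Theorem 3.2 (Optimality).** *There are universal $\varepsilon_0,C>0$ such that, for $k,B\ge1$, every $(k,K,\varepsilon_0)$-separating instance with $\|\theta^*\|_\infty\le B$ satisfies*
$$K\le CB^2\,k\,R(n,d).$$

Thus, with bounded coefficients and small fixed $\varepsilon$, the smallest instances with a large ratio $K/k$ have $\log d=\Theta(K/k)$ and $n=\Theta((K/k)^2)$.

**The main idea behind the proofs.** An irrelevant feature enters the model when its correlation with the residual exceeds $\lambda$. We place $\lambda$ within relative distance $O(1/R)$ of the largest such correlation. The aware adversary then has to supply only $O(\lambda/R)$ more. The oblivious adversary has to supply $\Omega(\lambda)$, and convexity of the Gaussian tail shows that spreading its budget over many features does not help.

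For the converse, we run three oblivious attacks. Their failure, together with Gaussian anti-concentration, forces every optimality condition to have slack $\Omega(K/(BR))$ with constant probability. The term $n/\log d$ comes from an attack that shrinks the true coefficients. This enlarges the residual, and with it the variance of all irrelevant correlations at once.

### 3.1 Partially Aware Adversaries

Theorem 3.1 tunes $\lambda$ close to the recovery threshold. When $\lambda$ exceeds that threshold by a constant factor, we can find the critical budget with its leading constant.

**Theorem 3.3 (Square-root law).** *Fix $\sigma,\tau,s$ and the nonzero entries of $\theta^*$, all in $[-1,1]$. Let $n,d\to\infty$ with $\log d=o(n)$. Put $\Lambda=\sigma\tau\sqrt{2n\log d}$ and $\lambda=\kappa\Lambda$ for a fixed $\kappa>1$. Suppose $m/n\to p$ and $k/\Lambda\to\rho<\infty$. The best winning probability of an $m$-aware adversary tends to $0$ if $\rho<4(\kappa-\sqrt p)$, and to $1$ if $\rho>4(\kappa-\sqrt p)$.*

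In this regime the ratio of the oblivious to the aware budget tends to $\kappa/(\kappa-1)$. The three theorems are proved in Appendix B.

## 4 Separating the Budgets for Every Feature Selector

An attack on all selectors needs an unknown target, since otherwise a selector could output $S$ without reading the data. Let $\Theta$ be the set of vectors in $\mathbb R^d$ with exactly $s$ nonzero entries, all in $[1/2,1]$. Let $\pi$ choose the support uniformly, and the nonzero entries independently and uniformly.

**Theorem 4.1 (One point against $n-1$).** *For every $\varepsilon\in(0,1)$ there is $A$ such that, for all $n\ge A$, $d\ge An^2$ and $s=n-1$, there are $\sigma,\tau>0$ with the following properties.*

1. *Some selector outputs $S$ with probability at least $1-\varepsilon$, for every $\theta^*\in\Theta$ and against every data-oblivious adversary with budget $n-1$. This holds even for poison rows of unbounded norm.*
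2. *There is a data-aware adversary with budget $1$ against which every selector outputs $S$ with probability at most $\varepsilon$, for $\theta^*\sim\pi$.*

Consequently, if a selector is correct on clean data with probability $1-\varepsilon$ under $\pi$, one aware point wins the game of Definition 2.1 with probability at least $1-2\varepsilon$. The case $m=0$ of the next theorem shows that $n-1$ cannot be increased.

**Theorem 4.2 (The exact value of a visible row).** *For every $\varepsilon\in(0,1)$ there is $A$ such that, for all $n>s\ge1$ and $d\ge As$, there are $\sigma,\tau>0$ and a selector $F^*$ with the following properties. For $0\le m\le n$, put $k_m=n-\min\{m,s\}$.*

1. *$F^*$ outputs $S$ with probability at least $1-\varepsilon$, for every $\theta^*\in\Theta$ and against every $m$-aware adversary with budget $k_m-1$, even with unbounded rows.*
2. *There is an $m$-aware adversary with budget $k_m$ against which every selector outputs $S$ with probability at most $1/2+\varepsilon$, for $\theta^*\sim\pi$.*

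Both theorems use low noise, with $\log(\sigma/\tau)=O_\varepsilon(n+s\log(d/s))$, and a selector that searches exhaustively. The data are scaled so that the attacks obey the norm constraint of Definition 2.1.

**The main idea behind the proofs.** A model on any support of size $s$ can fit $s$ generic rows, but a wrong model is very unlikely to fit one more independent clean row. Our selector looks for a model that fits $n$ rows, any $s$ of which determine it. An oblivious adversary must supply all $n$ rows of a false model itself.

An aware adversary can instead reuse $s=n-1$ clean rows. It can also do so many times over. Each of $q$ false models fits all clean rows but one, and a single poison row fits all $q$ models. Then each model, including the true one, has exactly one outlier. We construct the attack so that the $q+1$ explanations are nearly exchangeable. The proofs are in Appendix C.

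## 5 Conclusion

Knowledge of the training set is worth up to a factor $\Theta(\min\{\log d,n/\log d\})$ against the Lasso with bounded coefficients, and up to a factor $n$ against the best selector. We leave open the optimal ratio for the Lasso with unbounded coefficients. We also leave open how large a gap against all selectors is possible at moderate noise, or with an efficient defense.

## References

[1] S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, A. Thakurta. A separation result between data-oblivious and data-aware poisoning attacks. NeurIPS 2021. arXiv:2003.12020.

[2] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory, 2009.

[3] A. Thakurta, A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT 2013.

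[4] H. Xiao, B. Biggio, G. Brown, G. Fumera, C. Eckert, F. Roli. Is feature selection secure against training data poisoning? ICML 2015.

[5] F. Li, L. Lai, S. Cui. On the adversarial robustness of LASSO based feature selection. arXiv:2010.10045.

[6] G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. COLT 2022.

[7] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

[8] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. FOCS 2023.

[9] T. Lechner, A. Bie, G. Kamath. On the learnability of distribution classes with adaptive adversaries. ICML 2025.

[10] S. Vallinayagam, A. Pensia, V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

[11] D. Baron, M. Duarte, M. Wakin, S. Sarvotham, R. Baraniuk. Distributed compressive sensing. arXiv:0901.3403.

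[12] M. Fischler, R. Bolles. Random sample consensus. Commun. ACM, 1981.

[13] P. Rousseeuw, A. Leroy. *Robust Regression and Outlier Detection*. Wiley, 1987.

[14] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT 2019.

[15] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[16] V. Chernozhukov, D. Chetverikov, K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696.

## A Borrowed Results

Let $Q$ be the upper tail of the standard normal distribution.

**Fact A.1.** $Q$ is convex on $[0,\infty)$. For $x,h\ge0$, we have $2Q(x)\le e^{-x^2/2}$ and $Q(x+h)\le e^{-xh}Q(x)$. The largest absolute value among $q$ standard normals is at most $C\sqrt{\log 2q}$ with probability at least $0.99$. If they are independent, it is at least $c\sqrt{\log 2q}$ with probability at least $0.99$, and it is $(1+o_P(1))\sqrt{2\log q}$ as $q\to\infty$.

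**Theorem A.2 ([15]).** *For $s\le n$, with probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times s$ standard Gaussian matrix are within $\sqrt s+t$ of $\sqrt n$.*

**Theorem A.3 (Nazarov; see [16]).** *Let $V\in\mathbb R^q$ be Gaussian, with any mean and all coordinate variances at least $\beta^2>0$. Then $\min_iV_i$ lies in a given interval of length $\delta$ with probability at most $\delta(\sqrt{2\log q}+2)/\beta$.*

**Fact A.4.** An $s\times s$ standard Gaussian matrix $Z$ satisfies
$$\Pr[\sigma_{\min}(Z)\le a]\le as^{3/2},\qquad \mathbb E\,\bigl|\log|\det Z|-\tfrac s2\log s\bigr|\le Cs.$$
For the first bound, the distance from each row to the span of the others has law $|\mathcal N(0,1)|$, and $\sigma_{\min}$ is at least the smallest distance divided by $\sqrt s$. For the second, $(\det Z)^2$ is a product of independent variables $\chi_1^2,\dots,\chi_s^2$, and $\sup_i\mathbb E|\log(\chi_i^2/i)|<\infty$.

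## B Omitted Proofs for the Lasso

### B.1 The restricted solution

Put $N=d-s$, $\gamma=n\sigma^2$ and $G=X_S^\top X_S$, and assume $G$ is invertible. Let $\Pi$ project onto the orthogonal complement of the range of $X_S$. Given poison rows, let $\tilde\theta$ be the unique minimizer of the poisoned objective among vectors supported in $S$. Define
$$\tilde r=Y-X\tilde\theta,\qquad u=X'^\top(Y'-X'\tilde\theta).$$
Write $\bar\theta,\bar r$ for the same objects without poison. For fixed poison rows, all of these depend only on $(X_S,W)$.

**Lemma B.1.**

(a) *For some subgradient $z$ of $\|\cdot\|_1$ at $\tilde\theta_S$,*
$$\tilde\theta_S=\theta^*_S+G^{-1}(X_S^\top W-\lambda z+u_S),\qquad \|\tilde r\|^2=\|\Pi W\|^2+\|G^{-1/2}(\lambda z-u_S)\|^2 .$$

(b) *If $\max_{j\notin S}|X_j^\top\tilde r+u_j|<\lambda$, then $\tilde\theta$ is the unique poisoned Lasso solution. If this maximum exceeds $\lambda$, no solution is supported in $S$.*

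(c) *With at most $k$ poison rows,*
$$\|\tilde\theta-\bar\theta\|\le \frac{k\max\{1,\|\bar\theta\|_\infty\}}{\lambda_{\min}(G)},\qquad \|u\|_1\le k\max\{1,\|\tilde\theta\|_\infty\}.$$

*Proof.* Restricted optimality says $X_S^\top\tilde r+u_S=\lambda z$. Together with $\Pi\tilde r=\Pi W$, this gives (a).

The remaining optimality conditions are $|X_j^\top\tilde r+u_j|\le\lambda$ for $j\notin S$. All Lasso solutions have the same fitted values, so strict inequalities force all of them to vanish outside $S$. Any solution supported in $S$ equals $\tilde\theta$. This gives (b).

A poison row has residual at most $\max\{1,\|\theta\|_\infty\}$ in absolute value at any $\theta$, which bounds $u$. The restricted poisoned objective is $\lambda_{\min}(G)$-strongly convex and has the subgradient $-X_S'^\top(Y'-X'\bar\theta)$ at $\bar\theta$. This gives the other bound in (c). ∎

### B.2 Proof of Theorem 3.1

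**Parameters.** Put $L=\log d$, so that $L\ge R$ and $n\ge RL\ge R^2$. Choose $a\ge14$ large in terms of $\varepsilon$, and then $A\ge12000a$ large in terms of $a$ and $\varepsilon$. Let $\eta=a/R$. Define $b$ by $2NQ(b)=1$. Since $d$ is large, $L\le b^2\le2L$. Choose $\lambda$, $\nu$ and $\sigma$ so that
$$\lambda=\frac{kB}{40\eta}=(1+\eta)^2\nu b,\qquad \nu=\sigma\tau\sqrt n .$$
Then $\lambda^2\le3\nu^2L$. With $K=\lfloor kR/A\rfloor\ge k$, we have
$$KB\le\frac\lambda4,\qquad \frac{\gamma B}{\lambda}\ge\frac{\lambda B}{3\tau^2L}=\frac{kB^2R}{120a\tau^2L}\ge100. \tag{1}$$

Let $\mathcal E$ be the event that
$$G\ge\gamma/2,\qquad |X_1^\top W|\le\lambda,\qquad \Bigl|\frac{\|\Pi W\|^2}{n\tau^2}-1\Bigr|\le\eta .$$
By Chebyshev's inequality, $\Pr[\mathcal E^c]\le 8/n+1/L+2/a^2\le\varepsilon/4$.

On $\mathcal E$, consider any set of at most $K$ poison rows. Lemma B.1(a) and (1) give $|\bar\theta_1-B|\le4\lambda/\gamma\le0.04B$. Part (c) then gives $|\tilde\theta_1-\bar\theta_1|\le\lambda/\gamma\le0.01B$. Hence
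$$0.95B\le\tilde\theta_1\le1.05B,\qquad \|u\|_1\le\lambda/2 .$$
Moreover, $\sigma^2(\lambda-u_1)^2/G\le 4.5\lambda^2/n\le14\nu^2/R\le\eta\nu^2$. By part (a),
$$(1-\eta)\nu\le\sigma\|\tilde r\|\le(1+\eta)\nu. \tag{2}$$

**The instance is resilient.** Fix the poison rows and condition on $(X_1,W)\in\mathcal E$. The variables $X_j^\top\tilde r$, $j\ne1$, are independent $\mathcal N(0,\sigma^2\|\tilde r\|^2)$. The function
$$f(t)=2Q\Bigl(\frac{\lambda-t}{(1+\eta)\nu}\Bigr)$$
is increasing and convex on $[0,\lambda]$, so $f-f(0)$ is superadditive there. Therefore
$$\Pr\Bigl[\max_{j\ne1}|X_j^\top\tilde r+u_j|\ge\lambda\Bigr]\le\sum_{j\neq1} f(|u_j|)\le Nf(0)+f(\lambda/2)\le e^{-a}+e^{-L/8}\le\frac\varepsilon4 .$$
Here Fact A.1 gives $Nf(0)=2NQ((1+\eta)b)\le e^{-\eta b^2}$.

So, for each fixed poison set, including the empty one, the Lasso has the correct signs with probability at least $1-\varepsilon/2$. This proves recovery. A union bound and averaging over the adversary's coins show that every oblivious adversary wins with probability at most $\varepsilon$.

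**The instance is unstable.** Again condition on $(X_1,W)\in\mathcal E$. The probability that $N$ independent standard normals are all smaller than $(1-\eta)b$ in absolute value is at most
$$\exp\bigl(-2NQ((1-\eta)b)\bigr)\le\exp\bigl(-e^{\eta(1-\eta)b^2}\bigr)\le\exp(-e^{a/2}).$$
Each $X_j^\top X_1/G$ is a centered Gaussian of variance at most $2/n$. Let $j\neq1$ maximize $|X_j^\top\bar r|$. By (2), except with probability $\exp(-e^{a/2})+de^{-n/16}\le\varepsilon/4$,
$$|X_j^\top\bar r|\ge(1-\eta)^2\nu b\ge(1-4\eta)\lambda,\qquad |X_j^\top X_1|/G\le1/2 .$$

The aware adversary computes $j$ and $\zeta=\operatorname{sign}(X_j^\top\bar r)$. It submits $k$ copies of the row
$$x'=(\zeta e_j-e_1)/2,\qquad y'=0 .$$
Then $u=t(\zeta e_j-e_1)$ with $t=k\tilde\theta_1/4>kB/5$. By Lemma B.1(a), $\tilde r=\bar r+tX_1/G$. Thus
$$\zeta(X_j^\top\tilde r+u_j)\ge(1-4\eta)\lambda+t/2>(1-4\eta)\lambda+kB/10=\lambda .$$
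By Lemma B.1(b), the poisoned support differs from $S$ with probability at least $1-\varepsilon/2$. The clean support equals $S$ with probability at least $1-\varepsilon/2$, so the attack wins with probability at least $1-\varepsilon$. ∎

### B.3 Proof of Theorem 3.2

We first prove two lemmas. The first turns slack in one coordinate into slack in all coordinates.

**Lemma B.2.** *Let $V\in\mathbb R^q$ be Gaussian with equal, possibly zero, coordinate variances. Let $i_0$ be a coordinate of smallest mean. For every $h>0$,*
$$\Pr\bigl[V_{i_0}\ge h\ \text{ and }\ 0\le\min_iV_i\le ch/\log 2q\bigr]\le0.01 .$$

*Proof.* Let $\beta^2$ be the variance. By Fact A.1, with probability at least $0.99$ we have $\min_iV_i\ge V_{i_0}-C_1\beta\sqrt{\log2q}$, for a universal $C_1$. If $C_1\beta\sqrt{\log 2q}\le h/2$, this proves the claim. Otherwise, Theorem A.3 bounds the probability by a universal multiple of $c$. ∎

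**Lemma B.3.** *Let $s\le n$. The vector $D=G^{-1}(X_S^\top W-\lambda\mathbf 1)$ has the law of $\alpha\mathbf 1+\beta\xi$. Here $\xi$ is a standard Gaussian vector in $\mathbf 1^\perp$, independent of the scalars $(\alpha,\beta)$, with $\beta\ge0$ and $\Pr[\alpha\le0]\ge1/2$.*

*Proof.* By the symmetry of $W$, the variable $\alpha=\mathbf 1^\top D/s$ is nonpositive with probability at least $1/2$. This settles $s=1$.

For $s\ge2$, let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$, and write $D=\alpha\mathbf 1+U\delta$. The Gaussian arrays $g=X_S\mathbf 1$ and $Z=X_SU$ are independent. Let $\Pi_Z$ project onto the orthogonal complement of the range of $Z$. Since $D$ minimizes $\frac12\|W-X_SD\|^2+\lambda\mathbf 1^\top D$,
$$\alpha=\frac{g^\top\Pi_ZW-\lambda s}{\|\Pi_Zg\|^2},\qquad \delta=(Z^\top Z)^{-1}Z^\top(W-\alpha g).$$
Given $Z$, the variable $\alpha$ is independent of $(Z^\top W,Z^\top g)$, and its law does not depend on $Z$. Thus $\alpha$ is independent of $Z$, and
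$$\delta\mid(\alpha,Z)\sim\mathcal N\bigl(0,(\tau^2+s\sigma^2\alpha^2)(Z^\top Z)^{-1}\bigr).$$
By rotation invariance, $t^\top(Z^\top Z)^{-1}t$ has the law of $\|t\|^2((Z^\top Z)^{-1})_{11}$ for each fixed $t$. Comparing characteristic functions given $\alpha$ proves the lemma with $\beta^2=(\tau^2+s\sigma^2\alpha^2)((Z^\top Z)^{-1})_{11}$. ∎

We now prove the theorem, taking $\varepsilon_0$ sufficiently small. Assume $K\ge1$, and flip the signs of columns so that $\theta^*_S>0$. Put $L=\log d$ and $\ell=\log2N$.

**Step 1: Recovery requires many samples.** Sign recovery puts $\mathbf 1$ in the row space of $X_S$. This has probability zero if $s>n$, so $s\le n$. Define
$$\theta^\circ=\theta^*_S+D,\qquad \bar\nu=\sigma\|\bar r\|,\qquad \Delta=\lambda-\max_{j\notin S}|X_j^\top\bar r|=\lambda-\bar\nu M .$$
Here $M$ is the largest absolute value of $N$ independent standard normals, and is independent of $(X_S,W)$. If $\theta^\circ>0$, then $\bar\theta_S=\theta^\circ$. Sign recovery implies both $\theta^\circ>0$ and $\Delta\ge0$.

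By Theorem A.2, with probability at least $1/2$ we have $\theta^\circ>0$ and $\lambda_{\max}(G)\le16\gamma$. On that event, Lemma B.1(a) gives $\bar\nu\ge\frac\lambda4\sqrt{s/n}$. By independence, $\Pr[M>4\sqrt{n/s}]\le2\varepsilon_0$. For small $\varepsilon_0$, this and Fact A.1 imply
$$n\ge400s,\qquad n\ge cs\ell .$$
Since $L\le\log s+\ell$, we have $L\log2s\le Cs\ell\le Cn$. As also $\log 2s\le 2L$, we obtain
$$L\le Cn,\qquad \log2s\le CR. \tag{3}$$

**Step 2: A good event.** Let $\mathcal F$ be the event that the eigenvalues of $G$ lie in $[\gamma/2,2\gamma]$ and that $0<\theta_i^\circ\le2B$ for all $i\in S$. It depends only on $(X_S,W)$. The eigenvalue condition holds with probability at least $0.99$, by Theorem A.2 with $t=4$.

In the representation of Lemma B.3, the event $\{\alpha\le0,\ \max_i\xi_i\le-\min_i\xi_i\}$ has probability at least $1/4$. On it, $\theta^\circ>0$ implies $-\beta\min_i\xi_i\le B$, and hence $\max_i\theta_i^\circ\le2B$. Therefore $\Pr[\mathcal F]\ge0.24-\varepsilon_0$.

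**Step 3: Oblivious attacks.** Submitting $K$ copies of $(e_j/2,1/2)$, for some $j\notin S$, gives $\tilde\theta=\bar\theta$ and $u_j=K/4$. If $K>8\lambda$, this wins whenever clean recovery holds. Hence $K\le8\lambda$.

Put $h=K/(32B)\le\lambda$. For a probability vector $p$ supported in $S$, consider $K$ copies of the row $(-p,1)/\sqrt{32B}$. They add $\frac h2(1+\langle p,\theta\rangle)^2$ to the objective. Thus $u=-tp$, where $t=h(1+\langle p,\tilde\theta\rangle)$.

The added term is no larger at $\tilde\theta$ than at $\bar\theta$, because $\bar\theta$ minimizes the rest of the restricted objective. So on $\mathcal F$ we have $|t|\le3Bh\le3\lambda/4$. Let $v=\lambda(z-\mathbf 1)$, with $z$ from Lemma B.1(a). On $\mathcal F$,
$$\tilde\theta_S-\bar\theta_S=G^{-1}(u_S-v).$$
Monotonicity of subgradients gives $v^\top G^{-1}(u_S-v)\ge0$. Hence $\|G^{-1/2}v\|\le\|G^{-1/2}u_S\|$, and so $\|v\|\le2\|u_S\|<2\lambda$. Therefore no coordinate of $\tilde\theta$ is negative.

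By recovery and oblivious security, the poisoned support is $S$ with probability at least $1-2\varepsilon_0$. When this happens on $\mathcal F$, we have $\tilde\theta_S>0$, and thus $v=0$. So for each fixed $p$, the following hold on $\mathcal F$ outside an event of probability at most $2\varepsilon_0$:
$$t\ge h,\qquad \tilde\theta_S=\bar\theta_S-tG^{-1}p_S>0,\qquad \max_{j\notin S}|X_j^\top\tilde r|\le\lambda. \tag{4}$$

**Step 4: Slack on the relevant features.** Let $i_0\in S$ minimize $\theta_i^*$, and take $p=e_{i_0}$. Then (4) gives $\theta^\circ_{i_0}\ge h/(2\gamma)$. Apply Lemma B.2 to $\theta^\circ$, conditionally on $(\alpha,\beta)$, and use (3). On $\mathcal F$, outside probability $2\varepsilon_0+0.01$,
$$\gamma\min_{i\in S}\bar\theta_i\ge ch/R. \tag{5}$$

**Step 5: Slack on the irrelevant features.** Given $(X_S,W)$, the variable $\Delta$ is the minimum of the $2N$ Gaussians $\lambda\pm X_j^\top\bar r$, which have equal means and variances. For a fixed $j$, one of its two variables is at least $\lambda\ge h$. Two applications of Lemma B.2 show that $\Delta\ge ch/\ell$ outside probability $\varepsilon_0+0.02$.

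For a second bound, take $p$ uniform on $S$. Under (4), Lemma B.1(a) gives
$$\sigma^2\|\tilde r\|^2-\bar\nu^2=\sigma^2\bigl((\lambda+t/s)^2-\lambda^2\bigr)\mathbf 1^\top G^{-1}\mathbf 1\ge\lambda h/n .$$
Write $\max_{j\notin S}|X_j^\top\tilde r|=\sigma\|\tilde r\|\tilde M$, taking $\tilde M=M$ if $\tilde r=0$. By (4),
$$\Pr\bigl[\mathcal F,\ (\bar\nu^2+\lambda h/n)\tilde M^2>\lambda^2\bigr]\le2\varepsilon_0 .$$
Given $(X_S,W)$, the variables $\tilde M$ and $M$ have the same law, so this bound also holds with $M$. When $(\bar\nu^2+\lambda h/n)M^2\le\lambda^2$, we have
$$\Delta\ge\frac{\lambda^2-\bar\nu^2M^2}{2\lambda}\ge\frac{hM^2}{2n}.$$
By Fact A.1, $\Delta\ge ch\ell/n$ on $\mathcal F$, outside probability $2\varepsilon_0+0.01$.

We always have $\ell\le2L$. If $N\ge d/2$, then $\ell\ge L$. Otherwise $d<2s\le2n$, and so $L/n\le C/L$. In both cases $\max\{1/\ell,\ell/n\}\ge c/R$. The two bounds together give
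$$\Delta\ge ch/R. \tag{6}$$

**Putting things together.** Let $H=X_{S^c}^\top X_SG^{-1}$. Given $(X_S,W)\in\mathcal F$, its entries are centered Gaussians of variance at most $2/n$. By (3) and Fact A.1, all are bounded by $C$ in absolute value outside probability $0.01$. So this bound, $\mathcal F$, (5) and (6) hold together with probability at least $0.19-6\varepsilon_0>\varepsilon_0$.

Suppose $kB\le c'h/R$ for a sufficiently small universal $c'$. On the event just described, take any $k$ poison rows. Lemma B.1(c) and (5) give
$$\|\tilde\theta-\bar\theta\|\le4kB/\gamma<\min_{i\in S}\bar\theta_i .$$
Hence $0<\tilde\theta_i\le4B$ on $S$, $\|u\|_1\le4kB$, and $\tilde\theta_S-\bar\theta_S=G^{-1}u_S$. For $j\notin S$, (6) then gives
$$|X_j^\top\tilde r+u_j|=|X_j^\top\bar r-(Hu_S)_j+u_j|\le\lambda-\Delta+CkB<\lambda .$$
Both the clean and the poisoned support are therefore $S$. Every aware adversary loses with probability greater than $\varepsilon_0$, a contradiction. Thus $kB>c'h/R$, which gives $K\le CB^2kR$. ∎

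### B.4 Proof of Theorem 3.3

We have $G/\gamma\to I$ in probability, $\|X_S^\top W\|=O_P(\sqrt n)$, and $\max_{j\notin S}\|X_S^\top X_j\|=O_P(\sqrt{n\log d})$. By Lemma B.1(a) and (c), uniformly over all poison sets of size $O(\Lambda)$,
$$\|\tilde\theta-\theta^*\|=O_P(\Lambda/n)=o_P(1),\qquad \max_{j\notin S}|X_j^\top\tilde r-X_j^\top W|=o_P(\Lambda).$$
In particular, $\tilde\theta$ has support $S$ with probability tending to one.

For $j\notin S$, split $X_j^\top W=U_j+V_j$ into the contributions of the visible and the hidden rows. Conditioning on $W$ and using Fact A.1,
$$\max_j|U_j+V_j|=(1+o_P(1))\Lambda,\qquad \max_j|U_j|=(\sqrt p+o_P(1))\Lambda .$$
The first identity gives clean recovery. Each $V_j$ is independent of the adversary's view and has second moment at most $\sigma^2\tau^2n=o(\Lambda^2)$. Hence $V_j=o_P(\Lambda)$ on any bounded number of coordinates chosen from that view.

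**The attack.** Choose $j\notin S$ maximizing $|U_j|$, which is computable from the visible rows and $\theta^*$. Submit $k$ copies of $(\operatorname{sign}(U_j)e_j/2,\,1/2)$. Then
$$|X_j^\top\tilde r+u_j|=(\sqrt p+\rho/4+o_P(1))\Lambda .$$
If $\rho>4(\kappa-\sqrt p)$, this exceeds $\lambda$ with probability tending to one, and Lemma B.1(b) applies.

**The defense.** For any attack and $j\notin S$, let
$$h_j=\sum_i|x'_{ij}|\,\bigl(|y_i'|+\|x'_{i,S}\|_1\bigr).$$
These numbers are determined by the adversary's view and coins, and $|u_j|\le(1+o_P(1))h_j$ uniformly. The norm constraint and the inequality $t(1-t)\le1/4$ give $\sum_{j\notin S}h_j\le k/4$.

If $h_j\le(\kappa-1)\Lambda/2$, then $|X_j^\top\tilde r+u_j|\le((\kappa+1)/2+o_P(1))\Lambda$. Only $O(1)$ coordinates remain, and on these the same quantity is at most $(\sqrt p+\rho/4+o_P(1))\Lambda$. If $\rho<4(\kappa-\sqrt p)$, both bounds are below $\lambda$ with probability tending to one. Lemma B.1(b) finishes the proof. ∎

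## C Omitted Proofs for Arbitrary Selectors

We work with $\sigma=1$ and $\tau\le1$, and first ignore the norm constraint. For given $n,d,s,\tau$ we use only finitely many attacks. Multiplying all clean and poison rows by a sufficiently small common factor puts each attack's rows in the unit $\ell_1$ ball, except with probability $\varepsilon/3$. In the exceptional case the adversary submits nothing. Selectors can undo the scaling, so the constraint costs each attack at most $\varepsilon/3$.

### C.1 The defense: part 1 of Theorems 4.1 and 4.2

The argument applies to all $n>s$ and $d>s$. Theorem 4.1 uses the case $m=0$. Put
$$t=\tau\sqrt{4n/\varepsilon},\qquad a=\frac{\varepsilon}{2^{n+2}s^{3/2}},\qquad b=\sqrt{4nd/\varepsilon}.$$
Call a set $T$ of $s$ features *certified* if there are a set $I$ of $n$ received rows and a vector $\theta$ supported in $T$ such that:

- the residual vector of $\theta$ on $I$ has norm at most $t$;
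- $\sigma_{\min}(X_{J,T})\ge a$ for every $J\subset I$ with $|J|=s$.

In this subsection, submatrices may include poison rows. The selector $F^*$ outputs the lexicographically first certified set, or $\emptyset$ if there is none.

By Markov's inequality and Fact A.4, the clean rows and $\theta^*$ certify $S$ with probability at least $1-\varepsilon/2$. With probability at least $1-\varepsilon/4$, every clean feature vector has norm at most $b$. We show that, on this last event, another set is unlikely to be certified.

For the analysis, number the clean rows first and the poison rows after them. Treat unused poison slots as zero rows, which cannot occur in a certificate. Call $(i,J)$ a *free pair* if $i$ is clean, $|J|=s$, $i\notin J$, and either row $i$ is hidden or all rows in $J$ are clean. For each fixed free pair, row $i$ is independent of the rows in $J$.

With at most $k_m-1$ poison rows, every set $I$ of $n$ rows contains at least $\min\{m,s\}+1$ clean rows. So it contains a hidden clean row or $s+1$ clean rows. In either case it contains a free pair.

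Suppose $(I,\theta)$ certifies $T\ne S$, and take a free pair $(i,J)$ in $I$. Let $\theta^{J,T}$ be $X_{J,T}^{-1}Y_J$, extended by zeros outside $T$. Then $\|\theta-\theta^{J,T}\|\le t/a$, so
$$|y_i-\langle x_i,\theta^{J,T}\rangle|\le t(1+b/a). \tag{7}$$

Now fix $(i,J,T)$ and condition on the rows in $J$, with $X_{J,T}$ invertible. Since $S\setminus T$ is nonempty, $\|\theta^*-\theta^{J,T}\|\ge1/2$. The residual in (7) is therefore a centered Gaussian with standard deviation at least $1/2$. So (7) has probability at most $2t(1+b/a)$.

There are at most $n4^n\binom ds$ triples. Choose $\tau\le1$ so that
$$2t(1+b/a)\,n4^n\binom ds\le\varepsilon/4 .$$
This is possible with $\log(1/\tau)=O(n+s\log(ed/s)+\log(1/\varepsilon))$. Then $S$ is the only certified set with probability at least $1-\varepsilon$. ∎

### C.2 One false model: part 2 of Theorem 4.2

Let $r=\min\{m,s\}$. The adversary draws $\theta'$ from the posterior of $\pi$ given the first $r$ rows. It submits $n-r$ fresh rows from $\mathcal D_{\theta'}$. Put $S'=\operatorname{Supp}(\theta')$.

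Given the first $r$ rows, the pairs ($\theta^*$, remaining clean rows) and ($\theta'$, poison rows) are independent and identically distributed. So the output $F$ of any selector satisfies $\Pr[F=S]=\Pr[F=S']$, and hence
$$\Pr[F=S]\le\tfrac12+\tfrac12\Pr[S'=S].$$

Let $(X,Y)$ now denote the first $s$ clean rows, and let $\mathsf h$ be differential entropy. Each label has variance at most $2s$, so $\mathsf h(Y\mid X)\le\frac s2\log(4\pi es)$. By Fact A.4,
$$\mathsf h(Y\mid X,S)\ge \mathsf h(Y\mid X,S,W)=\mathbb E\log|\det X_S|-s\log2\ge\tfrac s2\log s-Cs .$$
Since $X$ is independent of $S$, the mutual information between $S$ and these rows is at most $Cs$. Fano's inequality gives
$$\Pr[S'=S]\le\frac{Cs+\log2}{\log\binom ds}\le\frac{C'}{\log(d/s)} .$$
This is at most $\varepsilon$ for large $A$. Adding the $\varepsilon/3$ lost to the norm constraint proves the claim. ∎

### C.3 Many false models from one point: part 2 of Theorem 4.1

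Here $s=n-1$. Put $q=\lceil3/\varepsilon\rceil$ and $\delta=(\varepsilon/(9q))^2$. In this subsection $C$ may depend on $\delta$, but not on $n$, $d$ or $\tau$. We take $A$ large enough that $n\ge q$ and $d\ge2(q+1)s$.

For $\theta\in\Theta$, let $p_\theta$ be the density of a label under $\mathcal D_\theta$. It is centered Gaussian with variance $\omega_\theta^2=\|\theta\|^2+\tau^2\in[s/4,2s]$. Let $\varphi_\tau$ be the density of the noise. Given the label $y$, the features have density
$$\psi_\theta(x,y)=\varphi_\tau(y-\langle x,\theta\rangle)/p_\theta(y)$$
with respect to the standard Gaussian measure. This depends on $x$ only through the coordinates in $\operatorname{Supp}(\theta)$.

**An ideal experiment.** Generate rows $0,\dots,n$ as follows.

1. Draw an auxiliary $\theta\sim\pi$, draw labels $y_0,\dots,y_n$ independently from $p_\theta$, and discard $\theta$.
2. Draw uniformly random disjoint sets $T_0,\dots,T_q\subset[d]$ of size $s$.
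3. Independently for $i=0,\dots,q$, *plant model $i$*. To do so, draw $\theta_i\in[1/2,1]^{T_i}$ with density proportional to $\prod_{r\ne i}p_{\theta_i}(y_r)$. Then, independently for each row $r\ne i$, draw its entries in $T_i$ with density $\psi_{\theta_i}(\cdot,y_r)$.
4. Fill all remaining entries with independent standard normals.

The experiment is invariant under permuting the indices $0,\dots,q$ of the rows and the models simultaneously. A selector receives unordered rows, so it outputs each $T_i$ with the same probability. In particular, it outputs $T_0$ with probability at most $1/(q+1)\le\varepsilon/3$.

**Lemma C.1 (The false models are hidden).** *For large enough $A$, the law of $(\theta_0,\text{ rows }1,\dots,n)$ is within total variation distance $3q\sqrt\delta=\varepsilon/3$ of the law of $(\theta^*,\text{ clean data})$ with $\theta^*\sim\pi$.*

**The attack.** The adversary treats $\theta^*$ as $\theta_0$ and the clean data as rows $1,\dots,n$. It draws row $0$ from its conditional law in the ideal experiment, and submits that row. By Lemma C.1, the joint law of the target and all $n+1$ rows is within $\varepsilon/3$ of the ideal one. Including the loss from the norm constraint, every selector outputs $S$ with probability at most $\varepsilon$. It remains to prove the lemma.

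*Proof of Lemma C.1.* Let $\mathsf H_i$ be the experiment that plants only models $0,\dots,i$ and leaves all other entries standard Gaussian. In $\mathsf H_0$, the vector $\theta_0$ has its posterior law given $y_1,\dots,y_n$, and the features have their correct conditional law. So $\mathsf H_0$ produces exactly the clean law. It suffices to bound by $3\sqrt\delta$ the distance between the laws of $(\theta_0,\text{ rows }1,\dots,n)$ in $\mathsf H_{i-1}$ and $\mathsf H_i$.

Condition on $y=(y_0,\dots,y_n)$, on models $0,\dots,i-1$, and on their columns. There remain $d'\ge d/2$ columns. On these columns, row $i$ is an independent standard Gaussian in both experiments. So only the $s$ rows $J=\{1,\dots,n\}\setminus\{i\}$ matter. In $\mathsf H_{i-1}$ their entries are standard Gaussian, and we write $\mathbb E_0$ for expectation under this law. In $\mathsf H_i$ they have relative density
$$Z=\binom{d'}s^{-1}\sum_TL_T,\qquad L_T=\mathbb E_\theta\prod_{r\in J}\psi_\theta(x_r,y_r).$$
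Here $T$ ranges over $s$-subsets of the remaining columns, and $\theta$ has the law of step 3 on $T$.

**Truncation.** Call $y$ *good* if $\|y\|^2\le6s^2/\delta$. Since $\mathbb E\|y\|^2\le2s(s+2)\le6s^2$, this has probability at least $1-\delta$. With integrals over $[1/2,1]^T$,
$$L_T=\frac{\int p_\theta(y_0)\prod_{r\in J}\varphi_\tau(y_r-\langle x_r,\theta\rangle)\,d\theta}{\int p_\theta(y_0)\prod_{r\in J}p_\theta(y_r)\,d\theta}\le\frac{s^{-1/2}\,|\det X_{J,T}|^{-1}}{2^{-s}(4\pi s)^{-(s+1)/2}e^{-2\|y\|^2/s}} .$$
For the numerator we used $p_\theta\le s^{-1/2}$, extended the integral to $\mathbb R^T$, and changed variables. Thus $L_T\le e^{Cs}s^{s/2}/|\det X_{J,T}|$ for good $y$.

In $\mathsf H_i$, without conditioning on the labels, $X_{J,T_i}$ is a standard Gaussian matrix. This is because $\theta_i$, the labels $y_r$ with $r\ne i$, and the planted entries have the clean joint law. By Fact A.4 and Markov's inequality, there is $\Gamma=e^{Cs}$ such that
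$$\Pr_{\mathsf H_i}[y\text{ is good and }L_{T_i}>\Gamma]\le\delta .$$
Let $\bar Z$ be the average of $L_T1_{\{L_T\le\Gamma\}}$ over $T$, and put $e(y)=1-\mathbb E_0\bar Z$. Then $e(y)=\Pr_{\mathsf H_i}[L_{T_i}>\Gamma\mid y]$, so
$$\mathbb E\bigl[e(y)\,1_{\{y\text{ good}\}}\bigr]\le\delta. \tag{8}$$

**Second moment.** Fix a good $y$. Let $\theta,\theta'$ have supports $T,T'$ with $|T\cap T'|=t<s$. Put $\rho=\langle\theta,\theta'\rangle/(\omega_\theta\omega_{\theta'})$, $a_r=y_r/\omega_\theta$ and $b_r=y_r/\omega_{\theta'}$. The expectation $\mathbb E_0[\psi_\theta\psi_{\theta'}]$ on row $r$ is a bivariate normal density with correlation $\rho$, divided by the product of its marginals. Since $\rho\ge0$, it equals
$$\frac{1}{\sqrt{1-\rho^2}}\exp\Bigl(\frac{2\rho a_rb_r-\rho^2(a_r^2+b_r^2)}{2(1-\rho^2)}\Bigr)\le\frac{e^{\rho(a_r^2+b_r^2)/2}}{\sqrt{1-\rho^2}} .$$
We have $\rho\le4t/s$ and $\sum_r(a_r^2+b_r^2)\le8\|y\|^2/s\le Cs$. Also $\rho^2\le\|\theta_{T\cap T'}\|^2/\|\theta\|^2$, which gives $(1-\rho^2)^{-1}\le1+4t/(s-t)$. Multiplying over $r\in J$ and averaging over $\theta,\theta'$,
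$$\mathbb E_0[L_TL_{T'}]\le e^{Ct}\Bigl(1+\frac{4t}{s-t}\Bigr)^{s/2}.$$

Two independent uniform supports have overlap $t$ with probability at most $\binom st(s/d')^t$. We bound the contribution of each overlap to $\mathbb E_0\bar Z^2$.

- For $t=0$, it is at most $1$.
- For $1\le t\le s/2$, the last factor above is at most $e^{4t}$, and $\binom st\le s^t$. The contribution is at most $(Cs^2/d')^t$.
- For $s/2<t<s$, that factor is at most $(4s)^t$, and $\binom st\le4^t$. The contribution is again at most $(Cs^2/d')^t$.
- For $t=s$, truncation and $\mathbb E_0L_T=1$ bound it by $\Gamma/\binom{d'}s\le(Cs/d')^s$.

Since $d'\ge As^2/2$, a large enough $A$ gives
$$\mathbb E_0\bar Z^2\le1+\sum_{t\ge1}(Cs^2/d')^t\le1+\delta .$$

**Putting things together.** For good $y$,
$$\mathbb E_0|Z-1|\le e(y)+\sqrt{\mathbb E_0(\bar Z-1)^2}\le e(y)+\sqrt{\delta+2e(y)} .$$
Average over $y$, using (8) and Jensen's inequality, and add the probability that $y$ is not good. The total variation distance is at most $\delta+\frac12(\delta+\sqrt{3\delta})\le3\sqrt\delta$. This proves Lemma C.1, and with it Theorem 4.1. ∎
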